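# When Is the MAP of an Exponential Family Unbiased? One Law on Every Line-Free Convex Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected KL divergence of a conjugate maximum a posteriori (MAP) estimate splits into a variance and a bias. We determine all regular exponential families and all conjugate priors for which the bias vanishes at a given sample size. With a positive prior weight $n_0$, it never does. With a negative weight, as in Jeffreys' prior for a variance, every open convex parameter space containing no line carries exactly one law of the sufficient statistic for which it does. Other parameter spaces carry none. These laws are fixed points of a Legendre transform followed by a Laplace transform, and their symmetrized KL risk is exactly $d/(n+n_0)$. On cones, their log-partition functions are self-concordant barriers which, once rescaled, join the universal barrier to the canonical barrier. We also characterize unbiasedness at all sample sizes, and show that on polyhedral parameter spaces it singles out products of gamma distributions.

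## 1 INTRODUCTION

**Models and estimators.** In an exponential family, a conjugate MAP pools $n$ observations with $n_0$ fictive ones. Le Priol et al. (2021) asked for finite-sample bounds on its KL risk, and observed that it is a run of stochastic mirror descent (SMD). Hendrikx (2024) later obtained SMD guarantees covering a Gaussian with unknown mean and variance.

**Bias.** To organize their problem, Le Priol et al. use the decomposition of Pfau (2013),
$$\mathbb E\,\mathrm{KL}(p_{\theta}\|p_{\hat\theta})=\mathrm{KL}(p_\theta\|p_{\tilde\theta})+\mathbb E\,\mathrm{KL}(p_{\tilde\theta}\|p_{\hat\theta}),\qquad \tilde\theta=\mathbb E\hat\theta .$$
The first term is the bias. It involves the mean of the estimate in the natural (primal) parameter, although the MAP is linear in the mean (dual) parameter. In their bound for a Gaussian variance, the contribution of the bias can be cancelled by tuning the prior to the unknown parameter. We ask when one prior cancels the bias for all parameters at once:

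$$\boxed{\textit{For which families and conjugate priors is }\ \mathbb E_\theta\hat\theta_n=\theta\ \textit{ for every }\theta\,?}\tag{$\star$}$$

**Bias reduction.** Firth (1993) showed that Jeffreys' prior removes the $O(1/n)$ term of $\mathbb E\hat\theta_n-\theta$. Exact cancellation is familiar for gamma and Wishart models, where it comes from integral formulas on homogeneous cones (Gindikin, 1964). Other exactness results point to a similarly short list. In dimension one, the renormalized saddlepoint formula is exact at all sample sizes for only three families (Daniels, 1980; Blæsild and Jensen, 1985). Etingof et al. (2002) and Kontsevich and Odesskii (2023) study stationary phase expansions that stop at their first term. One might therefore expect $(\star)$ to require much symmetry. At a fixed sample size, it requires none.

**Optimization.** There are two classical barriers on an arbitrary convex cone. The universal barrier is an explicit integral (Nesterov and Nemirovskii, 1994; Güler, 1996). The canonical barrier solves a Monge–Ampère equation (Cheng and Yau, 1982; Hildebrand, 2014; Fox, 2015). The solutions of $(\star)$ turn out to connect them.

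**Contributions.** After turning $(\star)$ into a fixed-point equation (§3) and looking at examples (§4), we prove the following.

- We solve $(\star)$ at any fixed sample size, in every dimension and for every $n_0\neq0$ (§5).
- On cones, the solutions interpolate between the two barriers, with errors that are uniform over the domain (§6.1).
- We characterize the families whose SMD iterates are unbiased at all times. The criterion becomes explicit for bounded, polyhedral and homogeneous parameter spaces (§6.2).

**Notation.** $G^*$ is the convex conjugate of $G$, and $\mathcal B_G$ is its Bregman divergence. For a convex set $\Theta\subset\mathbb R^d$, $h_\Theta$ is its support function and $\Theta^\circ$ its polar. We call $\Theta$ *line-free* if it contains no full line.

## 2 TECHNICAL BACKGROUND

Let $\nu$ be the base measure of a statistic $T\in\mathbb R^d$, and let
$$A(\theta)=\log\int e^{\langle\theta,t\rangle}\nu(dt),\qquad p_\theta(dt)=e^{\langle\theta,t\rangle-A(\theta)}\nu(dt).$$
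All families are regular and minimal. That is, $\Theta=\{A<\infty\}$ is open and nonempty, and $\nu$ is not carried by a hyperplane. Then $A\to\infty$ at $\partial\Theta$. The map $\theta\mapsto\mu=\nabla A(\theta)$ is an analytic diffeomorphism onto $\mathcal M=\operatorname{int}\operatorname{dom}A^*$, which is also the interior of the convex hull of the support of $\nu$ (Barndorff-Nielsen, 1978). Moreover $\mathrm{KL}(p_\theta\|p_{\theta'})=\mathcal B_A(\theta';\theta)=\mathcal B_{A^*}(\mu;\mu')$.

**The MAP.** The conjugate prior $\exp(n_0\langle\mu_0,\theta\rangle-n_0A(\theta))$ gives
$$\hat\mu_n=\frac{n_0\mu_0+S}{n_0+n},\qquad \hat\theta_n=\nabla A^*(\hat\mu_n),\qquad S=\sum_{i=1}^nT_i .$$
We allow any $\mu_0\in\mathbb R^d$ and any real $n_0\ne0$ with $c:=n+n_0>0$, so the prior may be improper. Replacing $T$ by $T-\mu_0$ does not change $\hat\theta_n$, so **we take $\mu_0=0$ from now on**.

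**A Legendre–Laplace transform.** For an open convex set $\Theta$, let $\mathcal C(\Theta)$ be the set of convex functions that are finite on $\Theta$ and equal to $+\infty$ elsewhere. Define
$$\mathcal LG(\theta)=\log\int_{\mathbb R^d} e^{\langle\theta,s\rangle-G^*(s)}\,ds .$$
This transform is order preserving. For a constant $a$ and an invertible affine map $\gamma(\theta)=W\theta+v$,
$$\mathcal L(G+a)=\mathcal LG+a,\qquad \mathcal L(G\circ\gamma)=(\mathcal LG)\circ\gamma+\log|\det W|. \tag{1}$$

**The universal barrier** is the transform of the convex indicator of $\Theta$. For $\theta\in\Theta$ it reads
$$U_\Theta(\theta)=\log\int e^{\langle\theta,s\rangle-h_\Theta(s)}ds=\log\big(d!\,\mathrm{vol}\,(\Theta-\theta)^\circ\big).$$
We write $U$ when the domain is clear.

## 3 PROBLEMS FORMULATION

We call the MAP *unbiased at size $n$* if $\hat\mu_n\in\mathcal M$ almost surely, and $\hat\theta_n$ is integrable with mean $\theta$ under every $p_\theta$.

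**Problem 1 (One sample size).** *Given $n$ and $n_0$, find all families whose MAP is unbiased at size $n$.*

The estimates obey the SMD recursion $\hat\mu_{n+1}=\hat\mu_n-(\hat\mu_n-T_{n+1})/(n_0+n+1)$. This suggests a stronger requirement.

**Problem 2 (All sample sizes).** *Given $n_0$, find all families whose MAP is unbiased at every size $n>-n_0$.*

Our starting point is a converse to the integration by parts identity for exponential families (Hudson, 1978). Proofs for this section are in App. A.

**Proposition 1 (Criterion).** *The MAP is unbiased at size $n$ if and only if*
$$nA=\mathcal L(cA)+\mathrm{const}\quad\text{on }\Theta. \tag{2}$$
*In that case $\nu^{*n}$ has a density proportional to $e^{-(cA)^*}$. Unbiasedness on a nonempty open subset of $\Theta$ already implies (2).*

After the substitution $s=c\mu'$, equation (2) reads
$$\int e^{-c\,\mathcal B_{A^*}(\mu';\,\nabla A(\theta))}\,d\mu'\ \propto\ e^{-n_0A(\theta)} .\tag{3}$$
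The right side is the prior. Laplace's approximation of the left side is Jeffreys' prior $(\det\nabla^2A)^{1/2}$, so (3) is an exact form of Firth's condition.

Unbiasedness also determines the symmetrized risk, and so bounds the KL risk with no large-sample assumption.

**Proposition 2 (Exact Risk).** *If the MAP is unbiased at size $n$, then for every $\theta\in\Theta$,*
$$\mathbb E_\theta\big[\mathrm{KL}(p_\theta\|p_{\hat\theta_n})+\mathrm{KL}(p_{\hat\theta_n}\|p_\theta)\big]=\frac{d}{n+n_0}.$$

## 4 ILLUSTRATING EXAMPLES

### 4.1 Gaussian with Unknown Covariance

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$ and $T=XX^\top$, so that $d=m(m+1)/2$. Then $\Theta$ is the negative definite cone and $\theta=-\Sigma^{-1}/2$. With $n_0=-(m+1)$, the MAP is $-(n-m-1)S^{-1}/2$. The formula for the mean of an inverse Wishart shows that it is unbiased for all $n>m+1$. Its symmetrized risk is $d/(n-m-1)$. Theorem 2 will show that no other family on this cone is unbiased with this prior, even at one sample size.

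### 4.2 Full Gaussian

For a univariate Gaussian with unknown mean and variance, $\Theta=\mathbb R\times(-\infty,0)$ contains lines. Theorems 1 and 2 will show that no conjugate prior removes the bias, whatever the sample size. The shape of $\Theta$ alone is responsible.

### 4.3 Bounded Parameter Spaces

Let $\Theta$ be an interval, a ball or any convex polytope. For $n=1$ and each $n_0\in(-1,0)$, Theorem 2 provides a family on $\Theta$ with an unbiased MAP. We know no closed form for it, even on an interval.

## 5 SOLUTION AT ONE SAMPLE SIZE

### 5.1 Positive Weights

**Theorem 1 (Positive Weights Are Biased).** *If $n_0>0$, the MAP is not unbiased on any nonempty open subset of $\Theta$, for any family and any $n$.*

The proof (App. B) repeatedly refits the model to its own samples, as in the bootstrap chains of Koltchinskii and Zhilova (2021). Unbiasedness would keep this chain at bounded expected divergence from its starting point. The prior, however, pulls the chain towards $\mu_0$ from every starting point.

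### 5.2 Negative Weights

For $-n<n_0<0$, set $\lambda=c/n\in(0,1)$. By (1), the constant in (2) can be absorbed into $F=nA+\mathrm{const}$. This leaves the equation
$$F=\mathcal L(\lambda F). \tag{4}$$

**Theorem 2 (Classification).** *Let $\Theta\subset\mathbb R^d$ be nonempty, open and convex, and let $\lambda\in(0,1)$.*

1. *If $\Theta$ contains a line, (4) has no solution in $\mathcal C(\Theta)$. Otherwise it has exactly one, denoted $F_{\Theta,\lambda}$.*
2. *$F_{\Theta,\lambda}$ is the log-partition function of a regular minimal family with parameter space $\Theta$ and log-concave base density $e^{-(\lambda F_{\Theta,\lambda})^*}$.*
3. *For $-n<n_0<0$, a family with parameter space $\Theta$ has an unbiased MAP at size $n$ if and only if $\Theta$ is line-free and $nA=F_{\Theta,\,1+n_0/n}+\mathrm{const}$.*

The law of $S$ is thus determined by $\Theta$ and the ratio $n_0/n$. When $n=1$, or when a batch is treated as one observation, Theorem 2 gives exactly one family on every line-free domain. When $n>1$, there is at most one family of individual observations. It exists precisely when the base measure in item 2 has an $n$-th convolution root.

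The proof (App. C) is constructive. Starting from $U/(1-\lambda)$, the iteration $F\mapsto\mathcal L(\lambda F)$ converges uniformly on $\Theta$ at rate $\lambda^k$. The contraction comes from monotonicity and discounting, as in Blackwell (1965), and the iteration is a real analogue of the Bergman kernel iteration of Tsuji (2010). Letac (2021) also combines Legendre and Laplace transforms, but asks a different question: when is $A^*$ itself a log-Laplace transform?

## 6 AN OPTIMIZATION VIEWPOINT

### 6.1 From the Universal to the Canonical Barrier

Self-concordance means $|D^3F[v,v,v]|\le2(D^2F[v,v])^{3/2}$. On every line-free open convex cone there is a unique smooth convex $\Psi$ satisfying $\det\nabla^2\Psi=e^{2\Psi}$ and $\Psi\to\infty$ at the boundary (Cheng and Yau, 1982). This is the canonical barrier, and it is self-concordant (Hildebrand, 2014; Fox, 2015). Write
$$\varepsilon=\frac{\lambda}{1-\lambda},\qquad g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon .$$

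**Theorem 3 (Interpolation).** *Let $\Theta$ be line-free and $\Phi_\lambda=(1-\lambda)F_{\Theta,\lambda}$.*

1. *On $\Theta$, $\ 0\le\Phi_\lambda-U\le d\,g(\varepsilon)$. In particular, $\Phi_\lambda\to U$ uniformly as $\lambda\to0$.*
2. *If $\Theta$ is a cone, $F_{\Theta,\lambda}$ is a logarithmically homogeneous self-concordant barrier with parameter $d/(1-\lambda)$.*
3. *If $\Theta$ is a cone and $\lambda\ge1/2$, then for a constant $C_d$ depending only on $d$,*
$$\sup_\Theta\Big|\Phi_\lambda-\Psi-\frac d2\log(2\pi\varepsilon)\Big|\le \frac{C_d}{\sqrt\varepsilon}.$$

Since $\varepsilon=(n+n_0)/|n_0|$, the universal barrier describes the smallest sample size at which the MAP can exist, and the canonical barrier describes the large-sample limit. The proof is in App. D.

### 6.2 Unbiased Iterates at All Times

Fix $n_0=-r<0$, and let $v_\theta(t)=\mathrm{vol}\{\mu':\mathcal B_{A^*}(\mu';\nabla A(\theta))\le t\}$ be the volume of a KL ball in dual space. We call $\Theta$ *homogeneous* if its affine automorphisms act transitively on it.

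**Theorem 4 (All Sample Sizes).** *The following are equivalent:*

- *(i) the MAP is unbiased at every size $n>r$;*
- *(ii) it is unbiased at every sufficiently large size;*
- *(iii) $v_\theta(t)=w(t)\,e^{rA(\theta)}$ for all $\theta\in\Theta$ and $t>0$, for some function $w$.*

*When they hold, $\Theta$ is line-free and unbounded, and*
$$rA=U+\mathrm{const},\qquad \det\nabla^2U=\mathrm{const}\cdot e^{2U}. \tag{5}$$
*If $\Theta$ is also a polyhedron, then $T$ is a linear image of $d$ independent gamma variables of shape $1/r$. Conversely, (i) holds whenever $\Theta$ is line-free and homogeneous and $rA=U+\mathrm{const}$.*

The proof is in App. E. The converse part recovers the classical examples. Every interval is a polyhedron, so in dimension one the gamma families, up to sign and translation, are the only solutions of Problem 2. The table summarizes our answers.

| Weight | Parameter space | Laws of $S$ at one size | Families at all sizes |
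|---|---|---|---|
| $n_0>0$ | any | none | none |
| $n_0<0$ | contains a line | none | none |
| $n_0<0$ | bounded | exactly one | none |
| $n_0<0$ | line-free polyhedron | exactly one | only gamma products |
| $n_0<0$ | line-free, homogeneous | exactly one | those with $rA=U+\mathrm{const}$ |
| $n_0<0$ | other line-free | exactly one | criterion (iii) |

We have not been able to make the last entry explicit.

**Open Problem.** *Does condition (iii) force $\Theta$ to be homogeneous?*

## 7 CONCLUSION

The bias of a conjugate MAP can be removed exactly, but only with a negative prior weight. At a fixed sample size, each line-free parameter space selects one law for which this happens, and the symmetrized risk of that law is known exactly. Requiring unbiasedness along the whole SMD trajectory is far more restrictive. On a cone, it forces the universal and canonical barriers to agree up to a constant.

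## References

- Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.
- Blackwell, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* 36.
- Blæsild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. *Scand. J. Statist.* 12.
- Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Cheng, S.-Y. and Yau, S.-T. (1982). The real Monge–Ampère equation and affine flat structures. *Proc. 1980 Beijing Symposium*.
- Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* 67.
- Etingof, P., Kazhdan, D. and Polishchuk, A. (2002). When is the Fourier transform of an elementary function elementary? *Selecta Math.* 8.
- Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80.
- Fox, D. (2015). A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. *Ann. Mat. Pura Appl.* 194.
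- Gindikin, S. (1964). Analysis in homogeneous domains. *Russian Math. Surveys* 19.
- Güler, O. (1996). Barrier functions in interior point methods. *Math. Oper. Res.* 21.
- Hendrikx, H. (2024). Investigating variance definitions for mirror descent with relative smoothness. arXiv:2404.12213.
- Hildebrand, R. (2014). Canonical barriers on convex cones. *Math. Oper. Res.* 39.
- Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6.
- Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.* 49.
- Kontsevich, M. and Odesskii, A. (2023). When the Fourier transform is one loop exact? arXiv:2306.02178.
- Le Priol, R., Kunstner, F., Scieur, D. and Lacoste-Julien, S. (2021). Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. arXiv:2111.06826.
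- Letac, G. (2021). Duality for real and multivariate exponential families. arXiv:2104.05510.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Pfau, D. (2013). A generalized bias-variance decomposition for Bregman divergences. Manuscript.
- Tsuji, H. (2010). Dynamical construction of Kähler–Einstein metrics. *Nagoya Math. J.* 199.

# Appendix

## A THE CRITERION AND THE EXACT RISK

Write $\nu_n=\nu^{*n}$, $D=c\mathcal M$ and $\psi(s)=(cA)^*(s)=cA^*(s/c)$. Then $\hat\theta_n=\nabla\psi(S)$.

### A.1 Proof of Proposition 1

**Necessity.** Suppose the MAP is unbiased on an open ball $O\subset\Theta$. Then $\nu_n$ is carried by $D$, and for $z\in O$,
$$\int\nabla\psi(s)\,e^{\langle z,s\rangle}\nu_n(ds)=z\int e^{\langle z,s\rangle}\nu_n(ds). \tag{6}$$
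Both sides are holomorphic on $O+i\mathbb R^d$, so (6) holds there too. Fix $\theta\in O$ and let $\rho=e^{\langle\theta,\cdot\rangle}\nu_n$. At $z=\theta+i\xi$, equation (6) is the Fourier transform of the distributional identity
$$\nabla\rho=(\theta-\nabla\psi)\rho .$$
Hence $e^{\psi-\langle\theta,\cdot\rangle}\rho$ has zero gradient on the connected open set $D$, and $\nu_n=Ce^{-\psi}ds$ on $D$. The measure $\nu_n$ is carried by $D$, the set $\partial D$ is Lebesgue-null, and $\psi=\infty$ outside $\overline D$. So the equality of measures holds on $\mathbb R^d$. Taking Laplace transforms gives (2).

**Sufficiency.** Under (2), uniqueness of Laplace transforms gives $\nu_n=Ce^{-\psi}ds$. In particular $\hat\mu_n\in\mathcal M$ almost surely. Also $\nu$ charges no hyperplane, since otherwise $\nu_n$ would.

Let $\mu'\in\partial\mathcal M$, and choose $u\neq0$ with $\langle u,t-\mu'\rangle\le0$ on the support of $\nu$. By dominated convergence,
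$$A(\theta+\tau u)-\langle\theta+\tau u,\mu'\rangle=\log\int e^{\langle\theta+\tau u,\,t-\mu'\rangle}\nu(dt)\longrightarrow-\infty\quad(\tau\to\infty).$$
Thus $A^*(\mu')=\infty$. By lower semicontinuity, $\psi\to\infty$ at $\partial D$.

The density $p\propto e^{\langle\theta,\cdot\rangle-\psi}$ of $S$ is therefore continuous on $\mathbb R^d$. It is log-concave, so $p(s)\le C'e^{-\delta|s|}$ for some $\delta>0$. On each line parallel to the $j$-th axis, $p$ increases from zero and then decreases to zero. The integral of $\partial_jp$ along this line is zero, and that of $|\partial_jp|$ is twice the maximum of $p$ on the line. These maxima are integrable in the remaining variables. Hence $\nabla p$ is integrable, and $\mathbb E_\theta[\theta-\nabla\psi(S)]=\int\nabla p=0$. ∎

### A.2 Proof of Proposition 2

The integrals in (6) converge absolutely on the open set $\Theta$, so we may differentiate them in $z$. This gives $\mathbb E_\theta[(\hat\theta_n-\theta)S^\top]=I$. Since $\mathbb E_\theta\hat\theta_n=\theta$,
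$$\mathbb E_\theta\langle\hat\theta_n-\theta,\hat\mu_n-\mu\rangle=d/c .\tag{7}$$
The inner product is the sum of the two divergences. ∎

## B POSITIVE WEIGHTS

*Proof of Theorem 1.* Suppose $n_0>0$ and the MAP is unbiased on an open set. By Proposition 1, it is unbiased everywhere. Put $\beta=n/c<1$.

Fix $\theta\in\Theta$ and start a chain at $\theta^{(0)}=\theta$. Let $\theta^{(k+1)}$ be the MAP of $n$ fresh samples from $p_{\theta^{(k)}}$, and let $\mu^{(k)}=\nabla A(\theta^{(k)})$. Given the past, $\theta^{(k+1)}$ has mean $\theta^{(k)}$ and $\mu^{(k+1)}$ has mean $\beta\mu^{(k)}$. Define
$$q_k=\langle\theta^{(k)}-\theta,\mu^{(k)}-\mu\rangle=\mathcal B_A(\theta^{(k)};\theta)+\mathcal B_{A^*}(\mu^{(k)};\mu)\ge0 .$$
By (7),
$$\mathbb E[q_{k+1}\mid\theta^{(k)}]=\frac dc+\langle\theta^{(k)}-\theta,\beta\mu^{(k)}-\mu\rangle=\frac dc+\beta q_k-(1-\beta)\langle\theta^{(k)}-\theta,\mu\rangle .$$

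Both Bregman divergences grow at least linearly in their first argument. So $\mathbb Eq_k<\infty$ implies that $\theta^{(k)}$ and $\mu^{(k)}$ are integrable. By induction,
$$\mathbb E\theta^{(k)}=\theta,\qquad\mathbb E\mu^{(k)}=\beta^k\mu,\qquad\mathbb Eq_{k+1}=d/c+\beta\,\mathbb Eq_k .$$
Hence $\mathbb Eq_k\le d/(c(1-\beta))=d/n_0$, and Jensen's inequality gives $\mathcal B_{A^*}(\beta^k\mu;\mu)\le d/n_0$. Let $k\to\infty$. By lower semicontinuity,
$$A^*(0)+A(\theta)=\mathcal B_{A^*}(0;\mu)\le d/n_0\qquad\text{for every }\theta\in\Theta .$$
Since $A^*(0)>-\infty$, the function $A$ is bounded above on $\Theta$. If $\Theta\neq\mathbb R^d$, this contradicts its blow-up at the boundary. If $\Theta=\mathbb R^d$, it makes $A$ constant, which contradicts minimality. ∎

## C NEGATIVE WEIGHTS

Throughout this appendix, $\alpha=1/(1-\lambda)=1+\varepsilon$ and $\mathcal TF=\mathcal L(\lambda F)$. The map $\mathcal T$ is order preserving, and $\mathcal T(F+a)=\mathcal TF+\lambda a$.

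### C.1 Two Bounds on the Transform

**Lemma 1.** *Let $\Theta$ be line-free. Then $U\in\mathcal C(\Theta)$, and:*

- *(a) for $G\in\mathcal C(\Theta)$, we have $\mathcal LG\ge G+U$ on $\Theta$ and $\mathcal LG=\infty$ outside $\Theta$;*
- *(b) for $\varepsilon>0$, we have $\mathcal L(\varepsilon U)\le(1+\varepsilon)U+d\,g(\varepsilon)$.*

*Proof.* Since $\Theta$ is line-free, $\operatorname{dom}h_\Theta$ has nonempty interior, so $U>-\infty$. If $\theta\in\Theta$, then $h_{\Theta-\theta}(s)\ge\delta|s|$ for some $\delta>0$, so $U(\theta)<\infty$. If $\theta\notin\Theta$, some $u\ne0$ satisfies $h_{\Theta-\theta}(u)\le0$. Then $h_{\Theta-\theta}(s+\tau u)\le h_{\Theta-\theta}(s)$ for $\tau\ge0$, so $U(\theta)=\infty$. Log-Laplace transforms are convex, so $U\in\mathcal C(\Theta)$.

(a) Take $\theta\in\Theta$ and $y\in\partial G(\theta)$. The tangent inequality gives $G^*(s)\le\langle y,\theta\rangle-G(\theta)+h_\Theta(s-y)$. Therefore, for all $\theta'\in\mathbb R^d$,
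$$\mathcal LG(\theta')\ge G(\theta)+\langle y,\theta'-\theta\rangle+U(\theta').$$
Take $\theta'=\theta$ for the first claim and $\theta'\notin\Theta$ for the second.

(b) Fix $\theta\in\Theta$ and $\eta\in(0,1)$, and let $\Theta_\eta=\eta\theta+(1-\eta)\Theta$. For $\theta'\in\Theta_\eta$, convexity gives $\Theta-\theta'\supset\eta(\Theta-\theta)$. Hence $U(\theta')\le U(\theta)-d\log\eta$.

It follows that $\varepsilon U$ lies below the function equal to $\varepsilon U(\theta)-\varepsilon d\log\eta$ on $\Theta_\eta$ and to $+\infty$ elsewhere. Apply $\mathcal L$, and use $U_{\Theta_\eta}(\theta)=U(\theta)-d\log(1-\eta)$:
$$\mathcal L(\varepsilon U)(\theta)\le(1+\varepsilon)U(\theta)-\varepsilon d\log\eta-d\log(1-\eta).$$
The choice $\eta=\varepsilon/(1+\varepsilon)$ gives (b). ∎

**Lemma 2.** *Let $\Theta$ be line-free and $\Phi\in\mathcal C(\Theta)$. Suppose that $a\le\mathcal L(\varepsilon\Phi)-(1+\varepsilon)\Phi\le b$ on $\Theta$ for real $a,b$. Then (4) has exactly one solution in*
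$$\mathcal S=\{F\in\mathcal C(\Theta):\ \alpha(\Phi+a)\le F\le\alpha(\Phi+b)\}.$$

*Proof.* Since $\lambda\alpha=\varepsilon$, we have
$$\mathcal T(\alpha(\Phi+b))=\mathcal L(\varepsilon\Phi)+\varepsilon b\le\alpha(\Phi+b).$$
Likewise $\mathcal T(\alpha(\Phi+a))\ge\alpha(\Phi+a)$. Together with Lemma 1(a), this shows that $\mathcal T$ maps $\mathcal S$ into itself.

The set $\mathcal S$ is complete for the distance $\sup_\Theta|F-F'|$. If this distance equals $m$, then $F\le F'+m$ on $\mathbb R^d$, so $\mathcal TF\le\mathcal TF'+\lambda m$. By symmetry, $\mathcal T$ is a $\lambda$-contraction, and Banach's theorem applies. ∎

### C.2 Proof of Theorem 2

**Existence.** If $\Theta$ is line-free, Lemma 1 lets us apply Lemma 2 with $\Phi=U$, $a=0$ and $b=d\,g(\varepsilon)$. We obtain a solution with
$$\alpha U\le F\le\alpha\big(U+d\,g(\varepsilon)\big). \tag{8}$$

**An upper bound on every solution.** Let $\Theta$ be any open convex set, and let $F\in\mathcal C(\Theta)$ solve (4). Take a bounded open convex set $\Theta'$ whose closure lies in $\Theta$, and put $F'=\alpha(U_{\Theta'}+d\,g(\varepsilon))$. By Lemma 1(b), $\mathcal TF'\le F'$.

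On $\Theta'$, the function $F$ is bounded and $F'$ is bounded below. Thus $m=\sup_{\Theta'}(F-F')$ is finite, and $F\le F'+m$ on all of $\mathbb R^d$. Applying $\mathcal T$ gives $F\le F'+\lambda m$. So $m\le\lambda m$, which means $m\le0$.

Now let $\Theta'$ increase to $\Theta$. Then $h_{\Theta'}\uparrow h_\Theta$, and dominated convergence gives $U_{\Theta'}\downarrow U_\Theta$ on $\Theta$. Hence $F\le\alpha(U_\Theta+d\,g(\varepsilon))$.

**Domains with a line.** If $\Theta$ contains a line, $h_\Theta$ is infinite outside a hyperplane, so $U_\Theta=-\infty$. The upper bound then rules out any solution.

**Uniqueness.** If $\Theta$ is line-free, Lemma 1(a) gives $F=\mathcal L(\lambda F)\ge\lambda F+U$ on $\Theta$. Every solution therefore satisfies (8), and Lemma 2 shows that there is only one. This proves item 1.

**The family.** Equation (4) says that $F$ is the log-Laplace transform of $e^{-(\lambda F)^*}ds$. This measure has a log-concave density, and its transform is finite exactly on the open set $\Theta$. This proves item 2.

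Finally, if $nA=\mathcal L(cA)+\kappa$ on $\Theta$, the identity holds on $\mathbb R^d$ by uniqueness of Laplace transforms. Then $F=nA-\alpha\kappa$ solves (4). Conversely, if $nA+\mathrm{const}$ solves (4), then (2) holds. Item 3 now follows from Proposition 1. ∎

## D BARRIERS

*Proof of Theorem 3.* **Item 1** is (8).

**Item 2.** For $t>0$, (1) shows that $\theta\mapsto F(t\theta)+\alpha d\log t$ solves (4) on the same cone. By uniqueness, $F(t\theta)=F(\theta)-\alpha d\log t$.

The second and third derivatives of $F$ in a fixed direction are the second and third central moments of a linear form under a log-concave law. A centered real log-concave variable satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2015). So $F$ is self-concordant. It tends to infinity at the boundary because the family is regular.

**Item 3.** Fix $\theta\in\Theta$, and let $y=\nabla\Psi(\theta)$ and $H=\nabla^2\Psi(\theta)$. Substitute $s=\varepsilon y+\sqrt\varepsilon H^{1/2}z$ in the definition of $\mathcal L$. Since $\frac12\log\det H=\Psi(\theta)$,
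$$\mathcal L(\varepsilon\Psi)(\theta)=(1+\varepsilon)\Psi(\theta)+\frac d2\log\varepsilon+\log I,\qquad I=\int e^{-\varepsilon\,\mathcal B_{\Psi^*}(y+\varepsilon^{-1/2}H^{1/2}z;\,y)}dz .$$

Conjugation preserves self-concordance (Nesterov and Nemirovskii, 1994), and $\nabla^2\Psi^*(y)=H^{-1}$. Put $t=|z|/\sqrt\varepsilon$. By Nesterov (2004, Theorems 4.1.7 and 4.1.8), the divergence in $I$ is at least $t-\log(1+t)$, and at most $-t-\log(1-t)$ when $t<1$. The first expression is at least $t^2/(2(1+t))$. The second is at most $t^2/2+t^3$ for $t\le1/2$. Thus
$$\int_{|z|\le\sqrt\varepsilon/2}e^{-|z|^2/2-|z|^3/\sqrt\varepsilon}\,dz\ \le\ I\ \le\ \int \exp\Big(-\frac{|z|^2}{2(1+|z|/\sqrt\varepsilon)}\Big)dz .$$
For $\varepsilon\ge1$, both sides are positive and equal to $(2\pi)^{d/2}+O_d(\varepsilon^{-1/2})$. So $|\log I-\frac d2\log2\pi|\le C_d/\sqrt\varepsilon$, uniformly in $\theta$ and in the cone.

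Lemma 2 with $\Phi=\Psi$ now gives a solution of (4) satisfying the claimed bound. By uniqueness, this solution is $F_{\Theta,\lambda}$. ∎

## E ALL SAMPLE SIZES

We prove Theorem 4 in four steps.

### E.1 The Equivalence and Equation (5)

The integral in (3) equals $c\int_0^\infty e^{-ct}v_\theta(t)\,dt$. So unbiasedness at size $n$ means that
$$\int_0^\infty e^{-(n-r)t}\,e^{-rA(\theta)}v_\theta(t)\,dt$$
does not depend on $\theta$. This shows that (iii) implies (i), and (i) trivially implies (ii).

Assume (ii). After the substitution $x=e^{-t}$, uniqueness in the Hausdorff moment problem shows that the functions $e^{-rA(\theta)}v_\theta$, for any two values of $\theta$, agree almost everywhere. They are right-continuous, so (iii) follows.

Now assume (iii). The set $\Theta$ is line-free by Theorem 2. As $t\to0$,
$$v_\theta(t)\sim \mathrm{const}\cdot t^{d/2}(\det\nabla^2A(\theta))^{1/2}.$$
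Hence $\det\nabla^2A\propto e^{2rA}$.

As $t\to\infty$, the quotient $\mathcal B_{A^*}(\mu+ty;\mu)/t$ increases to the recession function $h_{\Theta-\theta}(y)$. The bounded sets $\{y:\mathcal B_{A^*}(\mu+ty;\mu)\le t\}$ therefore decrease to $(\Theta-\theta)^\circ$, and
$$t^{-d}v_\theta(t)\longrightarrow\mathrm{vol}\,(\Theta-\theta)^\circ>0 .$$
Hence $rA=U+\mathrm{const}$, which proves (5).

Condition (iii) also gives (3) for every real $c>0$. At $c=r$, this says that $\mathcal LU=2U+\mathrm{const}$. Since $e^U$ is the Laplace transform of $e^{-h_\Theta}$, we obtain
$$e^{-U^*}=\mathrm{const}\cdot\big(e^{-h_\Theta}*e^{-h_\Theta}\big)\quad\text{almost everywhere}. \tag{9}$$

### E.2 Bounded Domains

Suppose that $\Theta$ is bounded, and translate it so that $0\in\Theta$. Then $U^*$ is finite on $\mathbb R^d$. We claim that all its derivatives of order $k\ge1$ are bounded.

Its gradient takes values in $\Theta$, so it is bounded. The function $U$ is self-concordant, by the moment inequality used in App. D. The unit ellipsoid of $\nabla^2U(\theta)$ centered at $\theta$ therefore lies in $\Theta$ (Nesterov, 2004, Theorem 4.1.5). This bounds $\nabla^2U^*=(\nabla^2U)^{-1}$.

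For $k\ge3$, use coordinates in which $\nabla^2U(\theta)=I$. The $k$-th derivatives of $U^*$ at $\nabla U(\theta)$ are fixed polynomials in the derivatives of $U$ at $\theta$ of orders $3,\dots,k$. These are cumulants of a log-concave law with identity covariance, so they are bounded in terms of $k$ and $d$. Returning to the original coordinates and using the bound on $\nabla^2U^*$ proves the claim.

All derivatives of $e^{-U^*}$ are thus integrable, and its Fourier transform decays faster than any power. By (9), so does the Fourier transform of $e^{-h_\Theta}$. The continuous function $e^{-h_\Theta}$ is then smooth. This is a contradiction, because $h_\Theta$ is not differentiable at the origin.

### E.3 Polyhedra

Let $J_\Theta=e^{-2U_\Theta}\det\nabla^2U_\Theta$. This function is affine invariant and multiplicative under products of domains. By (5), it is constant. For an interval $(0,\ell)$, however, $e^{U}=1/x+1/(\ell-x)$, so
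$$J_{(0,\ell)}(x)=\frac{x^2+(\ell-x)^2}{\ell^2},$$
which is not constant.

**There is no bounded edge.** Suppose that $\overline\Theta$ has an edge $[0,\ell]\times\{0\}$, in coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\Theta_k=\{(x,ky):(x,y)\in\Theta\}$.

The facet inequalities that are tight on the edge are unchanged, and they define a line-free cone $K$ in the variable $y$. The other inequalities converge to inequalities in $x$ alone, which define $(0,\ell)$. For $\theta\in(0,\ell)\times K$, the polytopes $(\Theta_k-\theta)^\circ$ therefore converge to $((0,\ell)\times K-\theta)^\circ$. Hence $U_{\Theta_k}\to U_{(0,\ell)\times K}$ locally uniformly.

The functions $e^{U_{\Theta_k}}$ are Laplace transforms of positive measures, so their derivatives converge as well, by Vitali's theorem. It follows that $J_{(0,\ell)}J_K$ is constant, a contradiction.

**The cone is simplicial.** A line-free polyhedron with no bounded edge has a single vertex. After a translation, $\Theta$ is therefore a cone. Let $N$ be its polar cone. Then $e^{-h_\Theta}=\mathbf 1_N$, and (9) reads
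$$e^{-U^*(s)}=\mathrm{const}\cdot\mathrm{vol}\big(N\cap(s-N)\big),\qquad s\in\operatorname{int}N .$$

On an open set where the polytope $N\cap(s-N)$ keeps the same combinatorial type, its vertices are linear in $s$. Its volume there is a homogeneous polynomial $P$ of degree $d$. The left side is real-analytic on $\operatorname{int}N$, so the volume equals $P$ throughout.

The volume tends to zero on every facet of $N$, so the linear form defining each facet divides $P$. Hence $N$ has at most $d$ facets, and both $N$ and $\Theta$ are simplicial. In suitable linear coordinates, (5) gives $A(\theta)=-\frac1r\sum_j\log(-\theta_j)+\mathrm{const}$. This is the log-partition function of $d$ independent gamma variables of shape $1/r$.

### E.4 Homogeneous Domains

Let $\gamma(\theta)=W\theta+v$ preserve $\Theta$. By (1), $U\circ\gamma=U-\log|\det W|$. Applying (1) again shows that $\mathcal L(\varepsilon U)-(1+\varepsilon)U$ is invariant under $\gamma$. This function is finite on $\Theta$ by Lemma 1, so it is constant when $\Theta$ is homogeneous.

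If $rA=U+\mathrm{const}$, the choice $\varepsilon=(n-r)/r$ gives (2) for every $n>r$. Proposition 1 then gives (i). ∎
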